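\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\pto}{\xrightarrow{\,p\,}}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\bf A Short Proof of Conditional Coverage for Sequential
Conformalized Density Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the doubly robust coverage theorem for
Sequential Conformalized Density Regions (SCDR), Theorem~3 of Sampson and Chan
(2026). The original proof passes through a general consistency theorem for
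quantile random forests. We replace it by one deterministic inequality, valid
for any number of trees and any data-dependent axis-parallel splits. Four of the
nine assumptions are not needed.

The theorem lists consistency of the density estimator among its assumptions,
but it is also meant to cover a misspecified density when the scores are
autoregressive of the order given to the forest. An example shows that this
further claim is false under the remaining assumptions. We prove a corrected
version: the coverage error is asymptotically the bias of the forest, so
shrinking the leaves restores coverage.
\end{abstract}

\section{Introduction}

Suppose that a time series $(X_1,Y_1),\ldots,(X_T,Y_T)$ has been recorded, along
with the next feature vector $X_{T+1}$. We want a set $\hat C(X_{T+1})$ that
contains the real response $Y_{T+1}$ with probability $1-\alpha$, where
$0<\alpha<1$. The set has \emph{asymptotic conditional coverage} if
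\begin{equation}\label{eq:goal}
\PP\big(Y_{T+1}\in\hat C(X_{T+1})\mid X_{T+1}\big)\pto 1-\alpha
\qquad\text{as }T\to\infty .
\end{equation}
Prediction at a later time is the same problem with a larger $T$.

SCDR, introduced by \citet{SC}, begins with an estimated highest density region
and multiplies its cutoff by a factor that a quantile random forest (QRF) learns
from past scores. Their main result, Theorem~3, states that under their
Assumptions~1--9, leave-one-out SCDR satisfies \eqref{eq:goal} if the density
estimator is uniformly consistent or the QRF is correctly specified.

\subsection{Motivation and Preview of the Proof}

The original argument has three stages. It first shows that the estimated
cutoffs converge uniformly, using continuity of the true cutoff, uniform
convergence of level-set masses, and a uniform bound on their slope. It then
shows that the scores are close to an i.i.d.\ sequence. Finally, it invokes a
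coverage theorem for forests trained on dependent scores, whose proof is left to
\citet{XX}.

A forest consistency theorem is more than the problem needs. When the scores are
nearly i.i.d., every leaf of appreciable size sees nearly the same score
distribution, wherever that leaf lies and however it was chosen. The assumed
bound on the forest weights implies that few trees can have a thin leaf.
Lemma~\ref{lem:forest} turns these two remarks into an inequality. The first
stage also shortens to a single comparison, because the feature drops out once
density levels are measured in multiples of the true cutoff.

The result is Theorem~\ref{thm:main}, which contains the theorem of \citet{SC}
as stated. Its complete proof is Appendix~\ref{app:main}, and the only outside
tool is Chebyshev's inequality. The remaining results concern what happens when
density consistency is removed from the assumptions. There the claim needs a
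correction (Proposition~\ref{prop:example}), which Theorem~\ref{thm:ar}
supplies.

\subsection{Related Work}

Quantile random forests are due to \citet{M}, who studied their consistency for
independent data. \citet{XX} adapted his analysis to dependent residuals, and
Assumptions~1--4 below originate in their paper. Together with the argument of
\citet{SC}, this is the only earlier route to the theorem that we know. We keep
two ideas from \citet{SC}: the oracle scores of a location-scale model are
i.i.d., and an estimated level set lies between two true level sets.

Controlling a data-dependent partition by a law of large numbers that is uniform
over its possible cells is a classical device; see \citet{N}. Our treatment of
thin leaves is related to the potential nearest neighbors of \citet{LJ}, which
describe the points that can share a small rectangle with the query. That a
forest can be inconsistent because it fails to localize is known for independent
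data \citep{TGL}.

\citet{WW} control all leaves at once through a union bound over an
approximating family of rectangles, and \citet{DN} carry this method to
nonlinear autoregressions. Our proof of Theorem~\ref{thm:ar} follows the same
plan, with a martingale bound in place of mixing inequalities. The difference
between conditioning on a summary of the past and on the whole past, which
arises in that theorem, is also studied by \citet{HL} for another conformal
method.

\section{Methodology}

We recall the procedure and fix notation. Let $f(y\mid x)$ be the conditional
density of the response. Its level-set mass and cutoff are
\[
H(c\mid x)=\int_{\{y:\,f(y\mid x)\ge c\}}f(y\mid x)\,dy,
\qquad
c(x)=\sup\{c:H(c\mid x)\ge1-\alpha\}.
\]
Let $\hat f_t$ be the fitted conditional density used at time $t\le T+1$, and
define $\hat H_t$ and $\hat c_t$ from it in the same way. The fit may use a
window of earlier observations, as in Algorithm~1 of \citet{SC}, or all training
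observations but the $t$th. The scores and their lag vectors, of fixed order
$d$, are
\[
V_t=\frac{\hat f_t(Y_t\mid X_t)}{\hat c_t(X_t)},
\qquad Z_t=(V_{t-1},\ldots,V_{t-d}).
\]
(\citet{SC} use the letter $X$ for both features and lag vectors.)

The QRF is trained on the pairs $(V_t,Z_t)$ with
$t\in I=\{T-n+1,\ldots,T\}$, where $n\le T-d$ and $n\to\infty$. Call a product
of intervals a \emph{box}. Each of the $K$ trees has a leaf $R_k$, a box that
contains the query $Z_{T+1}$ and $N_k\ge1$ of the training vectors $Z_t$. As in
\citet{M} and \citet{XX}, the forest returns
\[
w_t=\frac1K\sum_{k=1}^K\frac{\one(Z_t\in R_k)}{N_k},\qquad
\hat F(v)=\sum_{t\in I}w_t\one(V_t\le v),\qquad
\hat q=\inf\{v:\hat F(v)\ge\alpha\}.
\]
The leaves may depend on the training data in any way, and $K$ may vary with
$T$. The SCDR set is
\[
\hat C=\hat C(X_{T+1})
=\{y:\hat f_{T+1}(y\mid X_{T+1})>\hat q\,\hat c_{T+1}(X_{T+1})\},
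\]
so $Y_{T+1}\in\hat C$ exactly when $V_{T+1}>\hat q$.

\section{Theoretical Results}\label{sec:theory}

The lemma and the two theorems of this section are proved in
Appendix~\ref{app}.

\subsection{Coverage Results}

We restate the nine assumptions with their original numbers. The first four
concern the forest and the conditional distribution function $F(v\mid z)$ of
$V_t$ given $Z_t=z$.

\begin{assumption}
Put $U_t=F(V_t\mid Z_t)$. For $s\ne t$, the covariance of
$\one(U_s\le F(v\mid z))$ and $\one(U_t\le F(v\mid z'))$ depends on $s,t$ only
through $|s-t|$. It is at most $\tilde g(|s-t|)$ for all $z,z'$, where
$\int_1^T\!\int_1^s\tilde g(u)\,du\,ds=o(T^2)$.
\end{assumption}

\begin{assumption}\label{as:weights}
The forest weights satisfy $\max_t w_t=O(1/T)$.
\end{assumption}

\begin{assumption}\label{as:lip}
For some $L$ and all $v,z,z'$, we have
$|F(v\mid z)-F(v\mid z')|\le L\|z-z'\|_1$.
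\end{assumption}

\begin{assumption}\label{as:cont}
Each $F(\cdot\mid z)$ is continuous, and is strictly increasing over the range
of the scores.
\end{assumption}

The other five concern the data and the density estimator.

\begin{assumption}\label{as:ls}
$Y_t=\mu(X_t)+\sigma(X_t)\epsilon_t$, where the $\epsilon_t$ are i.i.d.\ with
density $g$ and $\epsilon_t$ is independent of $X_t$.
\end{assumption}

\begin{assumption}\label{as:compact}
The pairs $(Y_t,X_t)$ take values in a compact set $\cY\times\mathcal X$.
\end{assumption}

\begin{assumption}\label{as:consistent}
$\delta_t:=\sup_{\cY\times\mathcal X}|\hat f_t-f|\pto0$ as $t\to\infty$
(uniformly in $T\ge t-1$, if the fits depend on $T$).
\end{assumption}

\begin{assumption}\label{as:fcont}
The function $f$ is continuous on $\cY\times\mathcal X$.
\end{assumption}

\begin{assumption}\label{as:flat}
The sets $\{y:f(y\mid x)=c\}$, $c>0$, are Lebesgue null, and $H(\cdot\mid x)$ is
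strictly decreasing where it lies in $(0,1)$.
\end{assumption}

The original proof applies Assumption~\ref{as:consistent} to all the fits
simultaneously, which implies the form given here.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:weights}, \ref{as:ls}, \ref{as:compact},
\ref{as:consistent} and \ref{as:flat} hold. Whether or not the QRF is correctly
specified,
\[
\EE\,\big|\PP(Y_{T+1}\in\hat C\mid\cH)-(1-\alpha)\big|\to0
\]
for any $\sigma$-fields $\cH=\cH_T$ independent of $\epsilon_{T+1}$. In
particular, \eqref{eq:goal} holds.
\end{theorem}

Theorem~3 of \citet{SC} imposes all nine assumptions, so it follows in both of
its cases. When the innovation is independent of the past, one may take $\cH$ to
be the entire history together with $X_{T+1}$.

The proof rests on the following inequality, in which nothing is random.

\begin{lemma}\label{lem:forest}
Let $G$ be a continuous distribution function and $P$ the law of $d+1$
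independent draws from it. Let $P_n$ be the empirical law of $(V_t,Z_t)$,
$t\in I$, and put
\[
D=\sup_{\text{boxes }B}|P_n(B)-P(B)|,\qquad M=n\max_t w_t .
\]
Then every forest satisfies
\[
\sup_v|\hat F(v)-G(v)|\le(2+3dM)\,D^{1/(d+1)}.
\]
\end{lemma}

We apply it with $G$ the law of the oracle score $f(Y_t\mid X_t)/c(X_t)$, whose
$\alpha$ quantile is $1$. Consistency of the density gives $D\pto0$, and
Assumption~\ref{as:weights} bounds $M$. Hence $\hat q\pto1$, and SCDR inherits
the coverage of the true highest density region.

\subsection{Coverage with a Misspecified Density}

Now remove Assumption~\ref{as:consistent}, as double robustness is meant to
allow. \citet{SC} give no formal definition of a correctly specified QRF. Their
abstract describes it as a nonlinear autoregression for the scores with the
right order. To make this precise, let $\cH$ be a $\sigma$-field with respect to
which $V_1,\ldots,V_T$ and the forest are measurable. We say that \emph{the
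order is correct} if
\begin{align*}
\PP(V_t\le v\mid V_1,\ldots,V_{t-1})&=F(v\mid Z_t),\qquad d<t\le T,\\
\PP(V_{T+1}\le v\mid\cH)&=F(v\mid Z_{T+1}).
\end{align*}
For coverage given the features, as in \eqref{eq:goal}, we include $X_{T+1}$ in
$\cH$. For coverage given the lagged scores, we need not.

The conditional coverage is then $1-F(\hat q\mid Z_{T+1})$. Since
$\hat F(\hat q-)\le\alpha\le\hat F(\hat q)$, every continuous distribution
function $F_0$ satisfies
\begin{equation}\label{eq:quantile}
|F_0(\hat q)-\alpha|\le\sup_v|\hat F(v)-F_0(v)|.
\end{equation}
If correct specification is taken to include uniform consistency of $\hat F$ for
$F(\cdot\mid Z_{T+1})$, then \eqref{eq:quantile} already proves coverage. If it
means only that the order is correct, coverage can fail.

\begin{proposition}\label{prop:example}
For every $\alpha\in(0,1)$ and $C\ge1$, there are a stationary series and a
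density model for which the order is correct and Assumptions~1, 3--6, 8 and~9
hold, but \eqref{eq:goal} fails for every forest with $\max_tw_t\le C/n$.
\end{proposition}

The example, given in Section~\ref{sec:demo}, also contradicts Theorem~1 of
\citet{SC}, which claims coverage from Assumptions~1--4 alone. Those assumptions
do not make the leaves shrink. The next result identifies exactly what is
missing.

\begin{theorem}\label{thm:ar}
Suppose that the order is correct, Assumptions~\ref{as:lip} and~\ref{as:cont}
hold, the scores have uniformly bounded means, and
$\min_kN_k/\log T\pto\infty$. Then
\[
\PP(Y_{T+1}\in\hat C\mid\cH)=1-\alpha+b_T+o_p(1),\qquad
b_T=\sum_{t\in I}w_t\big\{F(\hat q\mid Z_t)-F(\hat q\mid Z_{T+1})\big\}.
\]
Thus the coverage given $\cH$ tends in probability to $1-\alpha$ if and only if
$b_T\pto0$. This holds if the leaves shrink, in the sense that
$\sum_{t\in I}w_t\|Z_t-Z_{T+1}\|_1\pto0$.
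\end{theorem}

The conditions on leaf counts and means ask little in the original setting.
Because $\max_tw_t\ge1/(KN_k)$, the first follows from
Assumption~\ref{as:weights} whenever $K=o(T/\log T)$. The second follows from
Assumptions~\ref{as:compact} and~\ref{as:fcont} when each $\hat f_t$ is a
density on $\cY$ fitted to the past, and $f(\cdot\mid X_t)$ is the density of
$Y_t$ given that past and $X_t$. Indeed, $\hat c_t\ge\alpha/|\cY|$, where
$|\cY|$ is Lebesgue measure, and so $\EE V_t\le|\cY|\max f/\alpha$.

\section{Demonstration: A Correct Order Is Not Enough}\label{sec:demo}

We prove Proposition~\ref{prop:example} with a reflected random walk. Let
$\langle y\rangle$ be the distance from $y$ to the nearest even integer. Take
$X_1$ uniform on $[0,1]$ and independent of the innovations, and set
\[
Y_t=X_t+\epsilon_t,\qquad X_{t+1}=\langle Y_t\rangle,\qquad
g(u)=\tfrac{m+1}{2}(1-|u|)_+^m,
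\]
where $m\ge1$ is chosen below. Assumptions~5, 6, 8 and~9 hold with $\cY=[-1,2]$
and $\mathcal X=[0,1]$. The transition density of $(X_t)$ from $x$ to $s$ is
\[
g(s-x)+g(s+x)+g(2-s-x).
\]
It is symmetric in $(x,s)$, Lipschitz, and positive for $0<s<1$. In particular,
the chain is stationary and ergodic, with uniform marginals.

Use the incorrect density $\hat f_t(y\mid x)=\frac23\langle y\rangle$ on $\cY$.
Its cutoff is $\frac23\sqrt\alpha$, so with $d=1$,
\[
V_t=X_{t+1}/\sqrt\alpha,\qquad Z_t=X_t/\sqrt\alpha .
\]
The order is correct, even with $\cH$ the entire history, and conditioning on
the feature is the same as conditioning on the lagged score. The transition
density gives Assumptions~3 and~4. Each $U_t$ is uniform given the past, so
Assumption~1 holds with $\tilde g=0$.

Put $\eta=\alpha/(4C)$. If $\max_tw_t\le C/n$, the ergodic theorem gives
\[
\hat F(2\eta/\sqrt\alpha)\le\frac Cn\sum_{t\in I}\one(X_{t+1}\le2\eta)
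\pto\frac\alpha2 .
\]
Hence $\hat q>2\eta/\sqrt\alpha$ with probability tending to one. On that event,
the response is missed whenever $X_{T+1}\le\eta$ and $|\epsilon_{T+1}|\le\eta$.
Therefore
\[
\limsup_{T\to\infty}\PP(Y_{T+1}\in\hat C\mid X_{T+1}\le\eta)
\le\PP(|\epsilon_1|>\eta)=(1-\eta)^{m+1}.
\]
For large $m$ this is below $1-\alpha$. The conditioning event has the fixed
probability $\eta$, so \eqref{eq:goal} fails. \qed

\medskip
Smaller leaves repair this example. If $(\log T)^2\le N_k\le n/\log T$ for all
$k$, the Glivenko--Cantelli theorem for ergodic sequences shows that the lengths
of the leaves, within the range of the scores, tend uniformly to zero in
probability. Theorem~\ref{thm:ar} then gives \eqref{eq:goal}.

\section{Conclusion}

With a consistent density estimator, the conditional coverage of SCDR follows
from a law of large numbers for boxes, and no theory of forest consistency is
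required. With a misspecified density and a correct autoregressive order, the
limiting coverage is determined by the bias of the forest, which the original
assumptions do not control.

One question for further work is how to choose a leaf size that serves both
cases. The proof of Theorem~\ref{thm:main} needs only $MD^{1/(d+1)}\pto0$, so it
permits leaves that shrink slowly. The permitted rate, however, depends on the
unknown accuracy of the density estimator.

\appendix

\section{Proofs for Section~\ref{sec:theory}}\label{app}

\subsection{Coverage Results}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
Fix $v$ and put $\theta=D^{1/(d+1)}$, so that $0<D\le\theta$. The value
$\hat F(v)$ is the average, over the $K$ leaves $R$, of
\[
r=P_n(A)/P_n(B)\in[0,1],\qquad A=(-\infty,v]\times R,\quad B=\RR\times R .
\]
Since $P(A)=G(v)P(B)$,
\[
P(B)\,|r-G(v)|\le r\,|P(B)-P_n(B)|+|P_n(A)-P(A)|\le2D .
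\]
Call $R$ \emph{thin} if one of its $d$ sides has $G$-mass at most $\theta$. If
$R$ is not thin, then $P(B)\ge\theta^d$, and so $|r-G(v)|\le2\theta$.

Every leaf contains the query $z=Z_{T+1}$. A thin leaf therefore lies in one of
the $d$ slabs $\{z':|G(z'_j)-G(z_j)|\le\theta\}$. Each slab is a box of $P$-mass
at most $2\theta$, so it holds at most $3\theta n$ training points. The total
forest weight on the slabs is thus at most $3dM\theta$. A tree with a thin leaf
places all of its weight $1/K$ there, so such trees form a fraction at most
$3dM\theta$ of the forest. For them $|r-G(v)|\le1$, and averaging gives
$|\hat F(v)-G(v)|\le2\theta+3dM\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c_g$ be the cutoff of $g$. By Assumption~\ref{as:ls},
$c(x)=c_g/\sigma(x)$, and the oracle scores
\[
S_t=f(Y_t\mid X_t)/c(X_t)=g(\epsilon_t)/c_g
\]
are i.i.d. By Assumption~\ref{as:flat}, their distribution function $G$ is
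continuous, $H(vc(x)\mid x)=1-G(v)$ for all $x$ and $v$, and
\begin{equation}\label{eq:cross}
G(1-\eta)<G(1)=\alpha<G(1+\eta)\qquad\text{for all }\eta>0 .
\end{equation}

First, we show that $V_t-S_t\pto0$. Put $e_t=|\cY|\delta_t/\alpha$, so that
$e_t\pto0$. Since $\alpha=\int_{\{f<c(x)\}}f\,dy\le c(x)|\cY|$, we have
$|\hat f_t-f|\le e_tc(x)$ on $\cY$. Within $\cY$, the set
$\{\hat f_t\ge vc(x)\}$ therefore lies between the two sets
$\{f\ge(v\pm e_t)c(x)\}$. Also, the masses that $\hat f_t$ and $f$ give to any
one set differ by at most $\int(f-\hat f_t)_+\,dy\le e_t$. Hence
\[
1-G(v+e_t)-e_t\le\hat H_t(vc(x)\mid x)\le1-G(v-e_t)+e_t .
\]
The outer terms do not involve $x$. Take $v=1\pm\eta$. By \eqref{eq:cross}, with
probability tending to one,
\[
\hat H_t\big((1+\eta)c(x)\mid x\big)<1-\alpha<\hat H_t\big((1-\eta)c(x)\mid x\big)
\qquad\text{for all }x,
\]
and then $|\hat c_t(x)/c(x)-1|\le\eta$. Thus $\hat c_t(X_t)/c(X_t)\pto1$. As
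$|V_t\,\hat c_t(X_t)/c(X_t)-S_t|\le e_t$ and $S_t$ has a fixed law,
$V_t-S_t\pto0$.

Next, we show that $D\pto0$ in Lemma~\ref{lem:forest}. Fix a box $B$. The
vectors $(S_t,\ldots,S_{t-d})$ have law $P$ and are independent at lags above
$d$. The fraction of them, over $t\in I$, that fall in $B$ has mean $P(B)$ and
variance at most $(2d+1)/n$. Because $G$ is continuous and $V_t-S_t\pto0$,
replacing $S$ by $V$ changes the $t$th indicator with probability tending to
zero as $t\to\infty$. So $P_n(B)\pto P(B)$. Now cut each axis into $m$ intervals
of $G$-mass $1/m$. Every box lies between two boxes of this grid, the inner one
possibly empty, whose $P$-masses differ by at most $2(d+1)/m$. There are
finitely many grid boxes, so $D\le2(d+1)/m+o_p(1)$ for every $m$.

Finally, $M$ is bounded by Assumption~\ref{as:weights}, so
Lemma~\ref{lem:forest} gives $\hat F(1\pm\eta)\pto G(1\pm\eta)$. By
\eqref{eq:cross}, $\hat q\pto1$. Thus $V_{T+1}-\hat q=S_{T+1}-1+o_p(1)$. Since
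$\PP(S_{T+1}>1\mid\cH)=1-\alpha$ and $G$ is continuous at $1$,
\[
\EE\,\big|\PP(V_{T+1}>\hat q\mid\cH)-(1-\alpha)\big|
\le\EE\,\big|\one(V_{T+1}>\hat q)-\one(S_{T+1}>1)\big|\to0 .\qedhere
\]
\end{proof}

\subsection{Coverage with a Misspecified Density}

We use the lemma of \citet{H}: if $\xi$ takes values in $[0,1]$, then
$\EE e^{\lambda(\xi-\EE\xi)}\le e^{\lambda^2/8}$ for all real $\lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:ar}]
Put $\bar F=\sum_{t\in I}w_tF(\cdot\mid Z_t)$, a continuous distribution
function. The coverage given $\cH$ is $1-\bar F(\hat q)+b_T$. By
\eqref{eq:quantile}, it suffices to show that
$\sup_v|\hat F(v)-\bar F(v)|\pto0$. The claim about shrinking leaves then
follows from Assumption~\ref{as:lip}.

First, we reduce to polynomially many boxes. By Markov's inequality,
$V_1,\ldots,V_T$ lie in $[0,T^2]$ with probability tending to one. Choose a
$T^{-3}$-net, in $\|\cdot\|_1$ and of size polynomial in $T$, of the possible
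lag vectors in $[0,T^2]^d$. For each net point $z$, cut the real line at the
$i/T^3$ quantiles of $F(\cdot\mid z)$, $0<i<T^3$. Cut also at $V_1,\ldots,V_d$.
By Assumptions~\ref{as:lip} and~\ref{as:cont}, each resulting cell, taken open
on the left and closed on the right, has $F(\cdot\mid z)$-mass at most
$\gamma=(1+2L)T^{-3}$ for every lag vector $z\in[0,T^2]^d$. The probability that
some $V_t$ with $d<t\le T$ falls in the cell of an earlier score is therefore at
most $T^2\gamma+o(1)\to0$. Outside this event no cell holds two different score
values. Every leaf then contains the same training vectors as some \emph{grid
box}, meaning a box whose sides are unions of consecutive cells. There are at
most $T^a$ pairs $(R,v)$ of a grid box and a cut point, for some constant $a>0$.

Next, condition on $V_1,\ldots,V_d$, fix such a pair and $\eta>0$, and put
\[
N=\sum_{t\in I}\one(Z_t\in R),\qquad
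\Delta=\sum_{t\in I}\one(Z_t\in R)\big\{\one(V_t\le v)-F(v\mid Z_t)\big\}.
\]
The order is correct and $Z_t$ is known at time $t-1$, so successive
conditioning and Hoeffding's lemma give
$\EE\exp(\lambda\Delta-\lambda^2N/8)\le1$. With $\lambda=\pm4\eta$, Markov's
inequality yields
\[
\PP\big(|\Delta|\ge\eta N,\ N\ge a\eta^{-2}\log T\big)\le2T^{-2a}.
\]
Sum this over the pairs and recall that $\min_kN_k/\log T\pto\infty$. With
probability tending to one, $|\Delta|/N<\eta$ for every leaf $R_k$ and every cut
point. Averaging over the trees gives $|\hat F-\bar F|\le\eta$ at the cut
points. By monotonicity, $|\hat F-\bar F|\le\eta+\gamma$ everywhere. As $\eta$
was arbitrary and $\gamma\to0$, the proof is complete.
\end{proof}

\end{document}
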